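# Filtering a Crowd of Partitions: Sharp Thresholds for Low-Rank Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to clean crowdsourced pairwise similarities is to keep the pairs on which workers largely agree, discard the rest, and fill the gaps by low-rank matrix completion. We ask whether a low-rank completion must exist when every worker is self-consistent, meaning that each of $m$ workers partitions all $n$ objects into at most $r$ clusters. For every $r$ we find an explicit boundary in the plane of the two filter thresholds. Strictly on one side, $O(\log n)$ workers can force every real completion to have rank at least $\lfloor n/2\rfloor$. Strictly on the other, every crowd admits a real completion of rank $O(n^{1-c})$, where $c>0$ depends on $r$ and the thresholds. For two clusters we also determine the worst-case rank for $m$ workers up to a factor $O(m)$. It is $2^{(1-H(w/2)+o(1))m}$, where $w$ is the width of the discarded interval and $H$ is the binary entropy. As a by-product, we obtain the deterministic communication complexity of Gap Hamming Distance for all pairs of thresholds, up to an additive $O(\log m)$.

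## 1 Introduction

Crowdclustering [6] groups objects using similarity judgments collected from many workers. Because the workers disagree, their judgments have to be cleaned before use. The semi-crowdsourced clustering method of Yi et al. [15], building on [14], does this in two steps. A *filter* rounds each average similarity to 0 if it is at most $d_0$, rounds it to 1 if it is at least $d_1$, and discards it otherwise. A *completion* step then fits the surviving entries by a low-rank matrix plus a sparse error. The low-rank part becomes the regression target for a distance metric.

The analysis of this method starts from one true clustering and treats disagreement as error. However, workers can disagree without making any error. One may sort photographs by subject and another by background. Each then reports an exact partition, whose similarity matrix has rank at most the number $r$ of clusters, and the average over $m$ workers has rank at most $mr$. If the filtered matrix needs a much higher rank, the filter has created it. This raises a question that, to our knowledge, has not been studied: **for which thresholds does filtering a crowd of partitions leave a matrix with a low-rank completion?**

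We study the smallest rank of a real completion, in the worst case over crowds in which every worker partitions all objects. There are three results.

(i) For every $r$, we locate the boundary between thresholds that allow rank linear in the number $n$ of objects and thresholds that guarantee rank $O(n^{1-c})$. With $d_0=0$, the boundary is $d_1=1/2$ for every $r$. With two clusters and a symmetric filter, it is a two-thirds supermajority.

(ii) For two clusters, we determine the worst-case rank for $m$ workers up to a factor $O(m)$. The exponential growth rate depends only on the width $d_1-d_0$, and it is positive unless the filter demands unanimity. For fixed $m$, we also find the order of growth in $r$.

(iii) If $\delta n^2$ entries may be overruled, the worst-case rank lies between two positive powers of $1/\delta$ as $\delta\to0$. This holds for each fixed $r$ and each fixed filter other than unanimity.

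Result (ii) also determines the deterministic communication complexity of Gap Hamming Distance to within $O(\log m)$ bits. This precision was known when the lower distance threshold is zero [10] and when there is no gap [1]. Earlier work is discussed in Section 4, and the supplementary material after the references contains complete proofs.

## 2 The Completion Rank of a Filtered Crowd

We begin with the model. We then treat crowds of arbitrary size, crowds of a given size, and completions with sparse errors.

### 2.1 Problem Definition and Framework

Fix $r\ge2$ and $0\le d_0<d_1\le1$, and let $w=d_1-d_0$. A *crowd* of $m$ workers gives each object $i\in[n]$ a label vector $x_i\in[r]^m$, where $x_{ik}$ is the cluster chosen by worker $k$. The average similarity and the filtered matrix of [15] are

$$
\widetilde A_{ij}=\frac1m\,\bigl|\{k:x_{ik}=x_{jk}\}\bigr|,
\qquad
A_{ij}=\begin{cases}1&\widetilde A_{ij}\ge d_1,\\ 0&\widetilde A_{ij}\le d_0,\\ \text{unobserved}&\text{otherwise.}\end{cases}
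\tag{1}
$$

A *completion* is a real $n\times n$ matrix that agrees with $A$ on its observed entries. The *completion rank* $\operatorname{cr}(A)$ is the least rank of a completion. Requiring symmetry would change it by a factor of at most two. The *unanimity filter* is $(d_0,d_1)=(0,1)$, that is, $w=1$.

The assumption that every worker sees every object is needed for our upper bounds. If a task may contain just two objects, then any symmetric 0/1 matrix with unit diagonal can be the output of the filter.

### 2.2 A Phase Boundary for Crowds of Arbitrary Size

There are two simple ways for a crowd to force high rank. Arrange the objects in pairs $(i_\ell,j_\ell)$. Suppose that $i_\ell$ and $j_{\ell'}$ have average similarity $u$ when $\ell=\ell'$, and $v$ otherwise. If $u\ge d_1$ and $v\le d_0$, the filtered matrix contains an identity matrix. If $u\le d_0$ and $v\ge d_1$, it contains the complement of one.

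Partitions cannot realize every pair $(u,v)$. In the limit of many pairs, the attainable region is

$$
\psi_r(u)\le v\le \frac{1+u}{2},
\tag{2}
$$

where, with $u_r=1-\sqrt{2/r}$ and $\mu_r=2/(r+\sqrt{2r})$,

$$
\psi_r(u)=\begin{cases}\dfrac{u^2}{r-2}&0\le u<u_r,\\[2mm] \dfrac1r-\mu_r(1-u)&u_r\le u\le1.\end{cases}
\tag{3}
$$

The line in (3) is tangent to the parabola, so $\psi_r$ is convex and increasing. For $r=2$ the first case is empty and $\psi_2(u)=u/2$. The filter excludes both patterns when its *margin*

$$
\gamma=\min\Bigl\{\psi_r(d_1)-d_0,\;\; d_1-\frac{1+d_0}{2}\Bigr\}
\tag{4}
$$

is positive. Our first theorem shows that excluding these two patterns already makes the rank sublinear.

**Theorem 1.** *Fix $r\ge2$ and $0\le d_0<d_1\le 1$.*

*(i) If $\gamma<0$, then for every $n\ge4$ there is a crowd of $O(\log n)$ workers with $\operatorname{cr}(A)\ge\lfloor n/2\rfloor$. The implied constant depends on $r,d_0,d_1$.*

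*(ii) If $\gamma>0$, then every crowd, of any size, satisfies*
$$\operatorname{cr}(A)\le \frac{10}{\gamma}\,n^{1-\gamma^2/17}.$$

If workers may carry real weights in (1), part (ii) still holds, and rank $\lfloor n/2\rfloor$ can also be forced when $\gamma=0$. The dichotomy is then exhaustive.

The completion in part (ii) is built in three steps.

**Centering step.** We split almost all rows into large groups. Within a group, each column of $\widetilde A$ is nearly constant outside a small set of rows, which may depend on the column.

**Pruning step.** In each group we set aside the rows that have a 1 in a column with a low typical value, or a 0 in a column with a high typical value. There are few such rows, since many of them would violate (2).

**Interpolation step.** On the remaining rows, each column either has all its observed entries equal or has few observed entries. In both cases it can be filled in by a polynomial of low degree.

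### 2.3 The Exact Growth Rate for a Crowd of Given Size

Let $R_r(m)$ be the maximum of $\operatorname{cr}(A)$ over all $n$ and all crowds of $m$ workers. Put

$$
a=\lfloor(1-d_1)m\rfloor,\qquad b=\lceil(1-d_0)m\rceil,\qquad g=b-a-1,\qquad t=\lfloor g/2\rfloor .
$$

Then $A_{ij}=1$ when the Hamming distance $\operatorname{dist}(x_i,x_j)$ is at most $a$, and $A_{ij}=0$ when it is at least $b$. Thus $g$ is the number of vote counts that the filter discards, and $|g-wm|\le1$. Write $V(m,t)=\sum_{j\le t}\binom mj$.

**Theorem 2.** *For all $m\ge1$ and $0\le d_0<d_1\le1$,*

$$
\frac14\cdot\frac{2^m}{V(m,t)}\;\le\; R_2(m)\;\le\;(m+1)\,\frac{2^m}{V(m,t)}.
\tag{5}
$$

*For every $r\ge2$,*

$$
\max\bigl\{R_2(m),\;2^{-m}(r-1)^{m-g}\bigr\}\;\le\; R_r(m)\;\le\; r^{m-g}.
\tag{6}
$$

For fixed thresholds, (5) and the standard estimate for binomial sums give

$$
R_2(m)=2^{(1-H(w/2)+o(1))m},
\tag{7}
$$

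where $H$ is the binary entropy. The position of the discarded interval does not affect the exponent. For fixed $m$ and thresholds, (6) gives $R_r(m)=\Theta(r^{m-g})$ as $r\to\infty$.

The difficulty in the lower bound is that the unobserved entries are arbitrary real numbers. We remove them by multiplying entrywise by a low-rank *mask* that vanishes at every discarded distance. The product is the same for all completions, and its spectrum can be computed.

The worst case does not require an adversary. Suppose that all labels are drawn independently, and that every worker gives every object each label with probability at least some fixed $\rho>0$. With $m$ and $r$ fixed, all $r^m$ label vectors then occur with probability tending to one as $n\to\infty$. On that event $\operatorname{cr}(A)=R_r(m)$.

### 2.4 Allowing Sparse Errors

The completion step of [15] may overrule some observed entries. Let $\operatorname{cr}_\delta(A)$ be the least rank of a real matrix that disagrees with at most $\delta n^2$ observed entries of $A$.

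**Theorem 3.** *Fix $r\ge2$ and thresholds with $0<w<1$. For $0<\delta<1$, every crowd satisfies*
$$\operatorname{cr}_\delta(A)\le r\,(1/\delta)^{2\ln r/w^2}.$$
*Conversely, as $\delta\to0$, there are crowds of at most $\log_2(1/\delta)$ workers, on arbitrarily many objects, with*
$$\operatorname{cr}_\delta(A)\ge(1/\delta)^{1-H(w/2)-o(1)}.$$

A fixed fraction of errors therefore removes the dependence on $n$ and $m$, but the rank must grow polynomially as that fraction shrinks.

## 3 Consequences

We apply the theorems first to the clustering method and then to communication complexity.

### 3.1 Parameter Settings and Metric Learning

Table 1 collects the three regimes. Its middle lower bound is (7) with $m=\lfloor\log_2n\rfloor$, since the worst case for $r=2$ needs only $2^m$ objects. Its first row is (6) with $g=m-1$.

Table 1: Worst-case completion rank on $n$ objects, for fixed $r$ and thresholds.

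| Filter | Worst-case rank |
|---|---|
| Unanimity ($w=1$) | at most $r$ |
| $\gamma>0$ and $w<1$ | between $n^{1-H(w/2)-o(1)}$ and $O(n^{1-\gamma^2/17})$ |
| $\gamma<0$ | $\Theta(n)$ |

**Thresholds.** For $r=2$ and $d_0=1-d_1$, the margin is positive exactly when $d_1>2/3$. For $d_0=0$ and any $r$, it is positive exactly when $d_1>1/2$.

Yi et al. chose $(d_0,d_1)=(0,0.8)$ empirically, for data sets with five and seven classes. Since $\psi_5(0.8)\approx0.151$ and $\psi_7(0.8)\approx0.106$, this choice lies in the sublinear phase, while the symmetric choice $(0.2,0.8)$ lies in the linear phase. Their experiments use keywords and partial coverage, which are outside our model, so this comparison concerns only the thresholds.

**Feature dimension.** A bilinear similarity on $d$-dimensional features has rank at most $d$. Our lower bounds therefore limit the dimension in which any learned metric of this form can reproduce the filtered matrix, whatever the features are. For two clusters and a fixed filter other than unanimity, the average $\widetilde A$ is reproduced in dimension $2m$, whereas $A$ can require dimension exponential in $m$.

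### 3.2 Gap Hamming Distance

For integers $0\le a<b\le m$, two players hold $x,y\in\{0,1\}^m$ and must decide whether $\operatorname{dist}(x,y)\le a$ or $\operatorname{dist}(x,y)\ge b$, given that one of these holds. Let $D(m,a,b)$ be the deterministic communication complexity of this problem.

**Corollary 4.** *Let $L=m-\log_2V\bigl(m,\lfloor(b-a-1)/2\rfloor\bigr)$. For all $0\le a<b\le m$,*
$$L-2\le D(m,a,b)\le L+\log_2(m+1)+2 .$$
*The upper bound uses one message followed by a one-bit answer.*

Thus further interaction saves at most $\log_2(m+1)+4$ bits, for any pair of thresholds.

## 4 Related Work and Discussion

The filter was introduced in [14] and used for metric learning in [15]. These papers recover a planted clustering under additional assumptions, following matrix completion theory [3], and our results do not contradict theirs. Low-rank models of the average similarity matrix also appear in ensemble clustering [8]. We instead ask what rank the filter itself forces.

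The closest precursor of Theorem 1(ii) is the coloring theorem of Karger, Motwani and Sudan [9]. When $w>1-1/r$, the graph joining rows that conflict in some column has bounded vector chromatic number, so their theorem gives a completion with $O(n^{1-c})$ distinct rows. That argument stops short of the boundary (4), and it does not cover $(0,0.8)$ for $r\ge5$. Our centering step uses the perceptron potential [13], and its groups resemble the good sets of Malliaris and Shelah [11].

Several special cases related to Theorem 2 are known. Kozachinskiy [10] determined $D(m,0,b)$ up to $O(\log m)$. His lower bound applies Kleitman's diameter theorem to the inputs $x=y$ and is specific to $a=0$. Ambainis et al. [1] proved $D(m,a,a+1)\ge m-2$ by bounding the rank of a fully specified matrix. Brody and Chakrabarti [2] treated one-way protocols for a symmetric gap of order $\sqrt m$. Our upper bound in (5) is the covering argument of [2, 10]. If only signs must be reproduced, the rank for symmetric thresholds is at most linear in $m$, and Frick et al. [4] determine it asymptotically.

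The lower bound in Theorem 2 draws on three earlier ideas. Multiplying entrywise by a low-rank matrix is standard in the study of minrank; see [5]. For $r=2$, our mask is a close relative of the matrices of Huang, Klurman and Pohoata [7], whose generating-function method we follow. For $a=0$, their matrices and the entrywise product already imply the lower bound in (5). Finally, we use the absence of consecutive zeros of Krawtchouk polynomials, as in [1]. The new step is to anchor the mask at an arbitrary $a$, so that the product has rank at least $2^{m-1}$. This gives matching bounds for all thresholds.

The exponent in Theorem 1(ii) is not optimized, and the bound is informative only for very large $n$. Our completions need not be positive semi-definite, and we do not claim that nuclear norm minimization finds them. The exact exponents in the middle row of Table 1 and in Theorem 3 remain open, as does the analogue of (7) for $r\ge3$.

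---

# Supplementary Material

## A Proof of Theorem 1

### A.1 The attainable region

A *type* is the law of a pair $(X,Y)\in[r]^2$. Let $X'$ be a copy of $X$ that is independent of $(X,Y)$. The *profile* of the type is $(u,v)=(\Pr[Y=X],\Pr[Y=X'])$.

**Lemma 5.** *Every profile satisfies (2). For every $u\in[0,1]$, both $(u,\psi_r(u))$ and $(u,(1+u)/2)$ are convex combinations of profiles.*

*Proof.* Let $\pi$ be the law of $X$, so that $v=\mathbb E[\pi_Y]$.

*Upper inequality.* Suppose that label 1 has the largest probability, and consider $2\pi_Y-\mathbf 1[Y=X]$. This is at most $2\pi_1$ when $X\ne1$, and at most $\max\{2\pi_1-1,\,2(1-\pi_1)\}$ when $X=1$. Hence

$$
2v-u\le 2\pi_1(1-\pi_1)+\pi_1\max\{2\pi_1-1,\,2(1-\pi_1)\}=\max\{\pi_1,\,4\pi_1(1-\pi_1)\}\le1 .
$$

*Lower inequality.* Let $\mu\ge0$ and $\beta=\min_x\pi_x$. Conditioning on $X$ gives

$$
\mu u-v\le\sum_x\pi_x\max\{\mu-\pi_x,\,-\beta\}=-\beta+\sum_{x\in S}\pi_x(\mu+\beta-\pi_x),
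\tag{8}
$$

where $S=\{x:\pi_x\le\mu+\beta\}$. If $S=[r]$, the right side equals $\mu-\sum_x\pi_x^2\le\mu-1/r$.

Otherwise, remove one label of probability $\beta$ from $S$. This leaves a set $S'$ of at most $r-2$ labels. Its total mass $U$ is at most $1-\mu$, because a label outside $S$ has mass greater than $\mu$. The right side of (8) then equals

$$
\sum_{x\in S'}\pi_x(\mu-\pi_x)-\beta(1-\mu-U)\le\frac{(r-2)\mu^2}{4}.
$$

In both cases,

$$
v\ge\mu u-\max\Bigl\{\mu-\frac1r,\;\frac{(r-2)\mu^2}{4}\Bigr\}.
\tag{9}
$$

Direct calculation gives $(r-2)\mu_r/2=u_r$ and $\mu_r-1/r=(r-2)\mu_r^2/4$. On $[0,\mu_r]$, the second term of the maximum minus the first has derivative at most $u_r-1<0$, and it vanishes at $\mu_r$. So the second term is the maximum on this interval. Taking $\mu=2u/(r-2)$ in (9) when $u<u_r$, and $\mu=\mu_r$ otherwise, gives $v\ge\psi_r(u)$.

*Attainment.* Suppose $r\ge3$ and $u\le u_r$. With probability $u$, let $X=Y$ be uniform on $[r-2]$. Otherwise let $(X,Y)=(r-1,r)$. This type has profile $(u,u^2/(r-2))$. For $r=2$, the constant pair $(1,2)$ has profile $(0,0)=(u_2,\psi_2(u_2))$.

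Taking $X=Y$ uniform on $[r]$ gives $(1,1/r)$. Mixing this with $(u_r,\psi_r(u_r))$ gives the rest of the graph of $\psi_r$.

Finally, a uniform choice between $(1,2)$ and $(2,1)$ has profile $(0,1/2)$, and the constant pair $(1,1)$ has profile $(1,1)$. Their mixtures give the upper line. ∎

**Lemma 6.** *For any crowd and any list of object pairs $(i_1,j_1),\dots,(i_k,j_k)$, repetitions allowed, the averages*
$$
u=\frac1k\sum_{\ell}\widetilde A_{i_\ell j_\ell},\qquad v=\frac1{k^2}\sum_{\ell,\ell'}\widetilde A_{i_{\ell'}j_\ell}
$$
*satisfy (2).*

*Proof.* For one worker, let $(X,Y)$ be the labels of $(i_\ell,j_\ell)$ for a uniformly random $\ell$. The pair $(u,v)$ is the average of the resulting profiles over the workers, and the region (2) is convex. ∎

### A.2 The linear phase

Suppose $\gamma<0$. We choose a point $(u,v)$ as follows.

- If $d_0>\psi_r(d_1)$, choose $u$ with $v=\psi_r(u)<d_0$, and with either $u>d_1$ or $u=d_1=1$.
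- Otherwise $d_1<(1+d_0)/2$. Choose $u$ with $v=(1+u)/2>d_1$, and with either $u<d_0$ or $u=d_0=0$.

Both choices are possible by continuity. By Lemma 5, $(u,v)$ is the mean profile of some mixture of types.

Let $k=\lfloor n/2\rfloor\ge2$, and form $k$ disjoint pairs of objects $(i_\ell,j_\ell)$. Each worker independently draws a type from the mixture and labels these pairs by $k$ independent samples from that type. Any leftover object gets label 1.

Then $\widetilde A_{i_\ell j_{\ell'}}$ is an average of $m$ independent Bernoulli variables, with mean $u$ if $\ell=\ell'$ and mean $v$ otherwise. Each mean either lies a fixed positive distance on the required side of its threshold, or equals 0 or 1, in which case the entry is deterministic. By Hoeffding's inequality and a union bound, some crowd with $m=O(\log n)$ puts all $k^2$ entries on the required side.

The matrix $A$ then contains $I_k$ in the first case and $J_k-I_k$ in the second, where $J_k$ is the all-ones matrix. Both have rank $k$. This proves part (i).

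With real weights, we can include every possible labeling as a worker, weighted by its probability. The entries then equal their means, so the construction also works for $\gamma=0$, with $u=d_1$ or $u=d_0$.

### A.3 The sublinear phase

Suppose $\gamma>0$ and $n\ge2$; the case $n=1$ is trivial. Note that $\gamma\le1/r\le1/2$. Put

$$
\varepsilon=\gamma/4,\qquad T=\lfloor\varepsilon^{-2}\rfloor,\qquad \eta=n^{-1/(T+2)} .
$$

Represent object $i$ by the unit vector $\varphi_i=m^{-1/2}(e_{x_{i1}},\dots,e_{x_{im}})\in\mathbb R^{rm}$, where $e_1,\dots,e_r$ is the standard basis of $\mathbb R^r$. Then $\widetilde A_{ij}=\langle\varphi_i,\varphi_j\rangle$. For weighted workers, scale each block by the square root of its weight instead; nothing else changes.

**Lemma 7 (centering).** *Every nonempty set $S$ of objects contains a set $G$ with $|G|\ge\eta^T|S|$ for which there is a vector $c$ satisfying*
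$$
\bigl|\{i\in G:\langle\varphi_i-c,\,y\rangle>\varepsilon\}\bigr|<\eta|G|\qquad\text{for every unit vector }y .
\tag{10}
$$

*Proof.* Start with $G=S$ and $c=0$. While some $y$ violates (10), replace $G$ by the set on the left of (10) and replace $c$ by $c+\varepsilon y$. Each step keeps at least an $\eta$ fraction of $G$, and every object kept satisfies

$$
\|\varphi_i-c-\varepsilon y\|^2=\|\varphi_i-c\|^2-2\varepsilon\langle\varphi_i-c,y\rangle+\varepsilon^2<\|\varphi_i-c\|^2-\varepsilon^2 .
$$

These squared distances start at 1 and stay nonnegative, so there are at most $T$ steps. ∎

**Lemma 8 (pruning and interpolation).** *If $G$ is nonempty and satisfies (10), then the rows of $A$ indexed by $G$ have a completion of rank at most $(2+2/\varepsilon)\eta|G|+1$.*

*Proof.* Let $c_j=\langle c,\varphi_j\rangle$. Call column $j$ *low* if $c_j\le d_0+\varepsilon$, *high* if $c_j\ge d_1-\varepsilon$, and *middle* otherwise. No column is both low and high, since (4) gives $d_1-d_0\ge\gamma$.

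Let $G_1\subseteq G$ be the set of rows that have a 1 in a low column. Choose one such column $j(i)$ for each $i\in G_1$. Suppose that $|G_1|\ge\eta|G|/\varepsilon$. By (10) with $y=\varphi_{j(i)}$, all but an $\varepsilon$ fraction of the rows $i'\in G_1$ satisfy

$$\widetilde A_{i',j(i)}\le c_{j(i)}+\varepsilon\le d_0+2\varepsilon .$$

The remaining entries are at most 1. For the list of pairs $(i,j(i))$, $i\in G_1$, the averages in Lemma 6 therefore satisfy $u\ge d_1$ and

$$
v\le d_0+3\varepsilon<d_0+\gamma\le\psi_r(d_1)\le\psi_r(u).
$$

This contradicts (2), so $|G_1|<\eta|G|/\varepsilon$.

Let $G_0\subseteq G$ be the set of rows that have a 0 in a high column, and choose such a column $j(i)$ for each. Suppose that $|G_0|\ge\eta|G|/\varepsilon$. The same argument with $y=-\varphi_{j(i)}$ gives $u\le d_0$ and

$$
v\ge(1-\varepsilon)(d_1-2\varepsilon)\ge d_1-3\varepsilon>\frac{1+d_0}{2}\ge\frac{1+u}{2}.
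$$

This again contradicts (2), so $|G_0|<\eta|G|/\varepsilon$.

Now consider the rows $G'=G\setminus(G_0\cup G_1)$. On these rows, every observed entry of a low column is 0, and every observed entry of a high column is 1. An observed entry $(i,j)$ of a middle column satisfies $|\langle\varphi_i-c,\varphi_j\rangle|>\varepsilon$. By (10), a middle column therefore has fewer than $2\eta|G|$ observed entries in these rows.

Assign distinct real numbers $\theta_i$ to the rows $i\in G'$. Fill each column with the values $P(\theta_i)$ of a polynomial $P$ of degree at most $2\eta|G|$. Use $P=0$ for low columns, $P=1$ for high columns, and an interpolant of the observed entries for middle columns. The resulting block has rank at most $2\eta|G|+1$. Filling the rows of $G_0\cup G_1$ arbitrarily adds at most $2\eta|G|/\varepsilon$. ∎

*Proof of part (ii).* As long as at least $\eta n$ rows remain, apply Lemma 7 to them and remove the resulting group. Each group has at least $\eta^{T+1}n$ rows, so the number of groups is at most $\eta^{-(T+1)}=\eta n$.

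Complete each group by Lemma 8, and complete the fewer than $\eta n$ leftover rows arbitrarily. Summing the ranks gives

$$
\operatorname{cr}(A)\le(2+2/\varepsilon)\eta n+\eta n+\eta n=(4+8/\gamma)\,n^{1-1/(T+2)} .
$$

Since $\gamma\le1/2$, we have $4+8/\gamma\le10/\gamma$ and $T+2\le17/\gamma^2$. ∎

## B Proofs of Theorem 2 and Corollary 4

Let $A^{\mathrm{all}}$ be the filtered matrix with exactly one object for each vector in $[r]^m$. Every other filtered matrix for $m$ workers arises from it by deleting and repeating rows and columns. Hence $R_r(m)=\operatorname{cr}(A^{\mathrm{all}})$. Restricting to two labels gives $R_r(m)\ge R_2(m)$.

### B.1 Upper bounds

Take a set of label vectors of diameter at most $g$. No column has both a 1 and a 0 in these rows, because $\operatorname{dist}(x,y)\le a$ and $\operatorname{dist}(x',y)\ge b$ imply $\operatorname{dist}(x,x')\ge g+1$. All these rows can therefore be completed to the same 0/1 row.

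Grouping vectors by their first $m-g$ coordinates gives $R_r(m)\le r^{m-g}$.

For $r=2$, balls of radius $t$ have diameter at most $g$. Choose $\lceil m2^m/V(m,t)\rceil$ centers independently and uniformly. The expected number of uncovered points is at most $2^me^{-m}<1$. So some family of at most $(m+1)2^m/V(m,t)$ balls covers the cube, which proves the upper bound in (5).

### B.2 The mask

Write $[z^s]P$ for the coefficient of $z^s$ in a power series $P$, and write $\circ$ for the entrywise product. Put $N_j=\binom mj(r-1)^j$.

**Lemma 9.** *Let $p,q\ge0$ be integers with $p+q=g+1$. For $0\le j\le m$, define*
$$
\lambda_j=[z^a]\,(1-z)^{j-p}\bigl(1+(r-1)z\bigr)^{m-q-j}.
$$
*There are real matrices $B$ and $F$ such that $\widehat A\circ B=F$ for every completion $\widehat A$ of $A^{\mathrm{all}}$, and*
$$
\operatorname{rank}B\le\sum_{j<p}N_j+\sum_{j>m-q}N_j,\qquad \operatorname{rank}F=\sum_{j:\lambda_j\ne0}N_j .
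$$

*Proof.* Let $\Phi(z)=(1-z)^p(1+(r-1)z)^q=\sum_{i=0}^{g+1}\Phi_iz^i$. Here $\Phi_0=1$ and $\Phi_{g+1}\ne0$. There is therefore a unique two-sided sequence $(f_k)_{k\in\mathbb Z}$ with

$$
f_0=1,\qquad f_{-1}=\dots=f_{-g}=0,\qquad \sum_i\Phi_if_{k-i}=0\quad\text{for all }k\in\mathbb Z .
\tag{11}
$$

For $k\ge1$, the terms with $i>k$ in (11) vanish, since then $-g\le k-i\le-1$. Consequently

$$
\sum_{k\ge0}f_kz^k=1/\Phi(z).
\tag{12}
$$

Define $B(x,y)=f_{a-\operatorname{dist}(x,y)}$. Let $F(x,y)=B(x,y)$ when $\operatorname{dist}(x,y)\le a$, and $F(x,y)=0$ otherwise. By (11), $B$ vanishes at the distances $a+1,\dots,a+g$, which are exactly the unobserved ones. A completion equals 1 at smaller distances and 0 at larger ones. Thus $\widehat A\circ B=F$.

Identify $[r]^m$ with $\mathbb Z_r^m$. A matrix of the form $h(\operatorname{dist}(x,y))$ is diagonalized by the characters of this group. Let $\chi$ be one of the $N_j$ characters that are nontrivial on exactly $j$ coordinates. Summing one coordinate at a time gives

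$$
\sum_x\chi(x)\,z^{\operatorname{dist}(x,0)}=G_j(z):=(1-z)^j\bigl(1+(r-1)z\bigr)^{m-j}.
$$

The eigenvalue at $\chi$ is therefore $\sum_s h(s)\,[z^s]G_j$.

If $p\le j\le m-q$, then $G_j=\Phi Q$ for a polynomial $Q=\sum_eQ_ez^e$. The corresponding eigenvalue of $B$ is $\sum_eQ_e\sum_i\Phi_if_{a-e-i}$, which is zero by (11). This bounds $\operatorname{rank}B$.

By (12), the eigenvalue of $F$ is $\sum_{s\le a}f_{a-s}[z^s]G_j=[z^a](G_j/\Phi)=\lambda_j$. ∎

Rank is submultiplicative under entrywise products, since $\widehat A\circ B$ is a submatrix of $\widehat A\otimes B$. Hence

$$
R_r(m)\ge\operatorname{rank}F/\operatorname{rank}B .
\tag{13}
$$

Below we write $m'=m-g-1$. Note that $m'=a+(m-b)\ge a$.

### B.3 Lower bounds

**Any number of clusters.** Take $p=g+1$ and $q=0$. Then $\lambda_m=(-1)^a\binom{m'}{a}\ne0$, so $\operatorname{rank}F\ge(r-1)^m$. Also $\operatorname{rank}B\le\sum_{j\le g}N_j\le2^m(r-1)^g$. Now (13) completes the proof of (6).

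**Two clusters.** Take $p=t+1$ and $q=g-t\le t+1$. Then

$$
\operatorname{rank}B\le2V(m,t).
\tag{14}
$$

For an integer $i$, let $P_i=(1-z)^i(1+z)^{m'-i}$ and $K(i)=[z^a]P_i$, so that $\lambda_j=K(j-p)$.

If $i\le0$, then $K(i)>0$. Indeed, both factors of $P_i$ have nonnegative coefficients, the first has constant term 1, and the second has a positive coefficient at $z^a$ because $m'-i\ge a$.

For every integer $i$,

$$
(m'-i)P_{i+1}+iP_{i-1}=m'P_i-2zP_i' ,
$$

since both sides equal $P_i\cdot\bigl((m'-i)\frac{1-z}{1+z}+i\frac{1+z}{1-z}\bigr)$. Taking the coefficient of $z^a$ gives

$$
(m'-i)K(i+1)+iK(i-1)=(m'-2a)K(i).
$$

If $K(i)=K(i+1)=0$, then $i\ge1$, and the recurrence gives $K(i-1)=0$. Repeating this would give $K(0)=0$, which is false. So no two consecutive $\lambda_j$ vanish. By Pascal's rule,

$$
\operatorname{rank}F=\sum_{j:\lambda_j\ne0}\left[\binom{m-1}{j-1}+\binom{m-1}{j}\right]\ge\sum_{i=0}^{m-1}\binom{m-1}{i}=2^{m-1},
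\tag{15}
$$

because $\binom{m-1}{i}$ appears in the sum whenever $\lambda_i\neq0$ or $\lambda_{i+1}\ne0$. Combining (13), (14) and (15) proves the lower bound in (5). ∎

### B.4 Proof of Corollary 4

Take $r=2$, $d_1=1-a/m$ and $d_0=1-b/m$. A deterministic protocol of cost $D$ partitions all input pairs into at most $2^D$ rectangles, each with a constant output. Its output matrix is therefore a completion of $A^{\mathrm{all}}$ of rank at most $2^D$, as in [12]. By (5), $D\ge L-2$.

For the upper bound, the first player names a ball from the cover in Section B.1 that contains $x$. The second player announces the entry in column $y$ of that ball's common row. This costs at most $\lceil L+\log_2(m+1)\rceil+1$ bits. ∎

## C Proof of Theorem 3

**Upper bound.** Sample $k=\lceil2w^{-2}\ln(1/\delta)\rceil$ workers with replacement. Set $\widehat A_{ij}=1$ if at least a $(d_0+d_1)/2$ fraction of them put $i$ and $j$ together, and set $\widehat A_{ij}=0$ otherwise.

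By Hoeffding's inequality, each observed entry is wrong with probability at most $e^{-kw^2/2}\le\delta$. So some sample produces at most $\delta n^2$ disagreements. A row of $\widehat A$ depends only on $k$ labels, and hence

$$\operatorname{rank}\widehat A\le r^k\le r\,(1/\delta)^{2\ln r/w^2}.$$

**Lower bound.** Let $\delta\le1/8$ and $m=\lfloor\log_2(1/\delta)\rfloor-2$, so that $\delta4^m\le2^{m-2}$. Let $n$ be any multiple of $2^m$, and give each vector of $\{1,2\}^m$ to exactly $n/2^m$ objects. Suppose that $\widehat A$ disagrees with at most $\delta n^2$ observed entries.

For each label vector, choose one row and, independently, one column uniformly among the objects with that vector. The expected number of disagreements in the chosen $2^m\times2^m$ submatrix is at most $\delta4^m$. So some such submatrix $C$ has at most $2^{m-2}$ disagreements.

With the two-cluster mask of Section B.3, the matrix $C\circ B$ differs from $F$ in at most $2^{m-2}$ entries. Changing one entry changes the rank by at most one, so (15) gives $\operatorname{rank}(C\circ B)\ge2^{m-2}$. By (14),

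$$
\operatorname{rank}\widehat A\ge\operatorname{rank}C\ge\frac{2^m}{8V(m,t)}=(1/\delta)^{1-H(w/2)-o(1)} .\qquad∎
$$
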